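# A Subexponential Approximation Scheme for Weighted Partial Vertex Cover with Hard Capacities in Minor-Free Graphs: Guessing One Scale at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the PARTIAL CAPACITATED VERTEX COVER problem with vertex weights and hard capacities. In general graphs the problem is as hard to approximate as SET COVER. We show that in graphs excluding a fixed minor it can be approximated within $1+\varepsilon$ in time $2^{O(n^\delta)}$ times a polynomial, for all fixed $\varepsilon,\delta>0$. Hence it is not APX-hard in these graphs unless the Exponential Time Hypothesis fails. The running time is polynomial if the number of distinct weights is bounded. In planar graphs with arbitrary weights it is $|I|^{2^{O(\sqrt{\log n})}}$, where $|I|$ is the input size.

The same bounds hold for placing capacitated sinks in a directed minor-free network with arc capacities and costs. The algorithm is a nested local search that makes its guesses one weight scale at a time. Its analysis rests on a structural theorem: every flow in a minor-free graph is a sum of subflows of bounded terminal weight that share almost no terminals.

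## 1 Introduction

In the CAPACITATED VERTEX COVER problem of Guha et al. [14], each copy of a vertex $v$ costs $w_v$ and covers at most $k_v$ incident edges. Mestre [16] introduced the partial version, in which $s$ edges may stay uncovered, and gave a 2-approximation. His algorithm guesses the most expensive vertex of the optimum in the course of a single primal-dual run. In both papers the capacities are *soft*: any number of copies may be bought.

With *hard* capacities the number of copies of each vertex is bounded, and weights become a serious obstacle. The unweighted problem still has a 2-approximation [13], and its partial version has a constant factor approximation [6]. Chuzhoy and Naor [7] showed, however, that the weighted problem is as hard as SET COVER, already with weights 0 and 1. The reason is that cheap vertices form a flow network that carries demand over long distances.

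For planar graphs, Becker [4] gave an approximation scheme for unit weights and bounded capacities. Lampis and Vasilakis [15] recently gave an efficient scheme for unit weights and arbitrary capacities. Both build on Baker's technique [3]. With weights, we know of no published polynomial-time ratio for planar graphs below the logarithmic one of the greedy algorithm [22], and exact dynamic programming needs time exponential in $\sqrt n$.

The main result of this paper is an approximation scheme for the weighted, partial, hard-capacitated problem in every class of graphs that excludes a minor. It is polynomial for any fixed number of distinct weights, however far apart they are. For arbitrary weights it is **not** polynomial, or even quasi-polynomial, but it runs in time $2^{O(n^\delta)}$ times a polynomial for every $\delta>0$. Thus no ratio above 1 is NP-hard to achieve in these graphs, unless all of NP can be solved in time $2^{O(n^\delta)}$ for every $\delta>0$.

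We prove the result for a more general network problem. It contains simultaneous source location [2] and hard-capacitated facility location with outliers and arbitrary opening costs, in minor-free graphs.

Approximation schemes based on local search go back to Chan and Har-Peled [5] and Mustafa and Ray [18]. Cohen-Addad et al. [8] used them for uncapacitated facility location in minor-free graphs. These schemes need uniform weights. The quasi-polynomial schemes for weighted covering in [17, 20] instead guess a separator with a short description, which does not seem to be available when flow crosses the separator.

Our approach has two new ingredients. The first extends local search to weights, and applies to other covering problems as well (Section 5). The second is the splitting theorem for flows (Section 4). Several ideas are borrowed. Comparing two capacitated solutions through their difference flow is standard [19]. Exchanges were grouped to balance outliers in [12]. Penalizing the distance from a starting point comes from the proximal point method [21]. Lemma 5 is in the spirit of the treedepth bounds of Dvořák and Sereni [11].

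## 2 Flow Formulation

An instance of CAPACITATED SINK LOCATION is a directed network with supplies on the vertices, and capacities and costs on the arcs. A set $F$ of $n$ vertices are *facilities*, each with a capacity $k_v$ and a weight $w_v$. All numbers are nonnegative integers.

A flow for $S\subseteq F$ obeys the arc capacities and sends all supply to $S$. The amount absorbed at $v$, called its *load*, may not exceed $k_v$. Let $\mathrm{cost}(S)$ be the minimum cost of such a flow. If there is none then $\mathrm{cost}(S)=\infty$; otherwise $S$ is *feasible*. The function $\mathrm{cost}$ is non-increasing and computable in polynomial time. We want to minimize $\mathrm{cost}(S)+w(S)$.

The partial vertex cover problem with hard capacities is a special case, by the assignment network of [16]. Every edge becomes a node of supply 1, with arcs to its two endpoints and to a dummy facility of capacity $s$ and weight 0. Every vertex $v$ has an arc to a private facility for each available copy, of which at most $\deg(v)$ are needed. Arcs cost nothing and have ample capacity. If the graph is simple and excludes $K_h$, where $h\ge4$, the network has linear size and excludes $K_{h+1}$. If the graph is planar, the network is *apex*: deleting one vertex makes it planar.

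Ordinary local search fails on this problem. Take a star with $d$ leaves of weight 1 and a center of weight $d^2$, with large capacities and $s=0$. The center alone is a solution of $d$ times the optimal cost, yet no exchange of at most $d$ vertices improves it.

The improving exchange is large, but it involves only one expensive vertex. We therefore guess only the expensive part of an exchange, and find the cheap part by another local search. The error of this inner search has to be small compared with the exchange, which may be a tiny part of the solution.

**Theorem 1.** *Fix a graph $H$ and $\varepsilon>0$. Given a feasible instance $I$ of* CAPACITATED SINK LOCATION *whose underlying graph is $H$-minor-free, a deterministic algorithm finds $B\subseteq F$ with*
$$\mathrm{cost}(B)+w(B)\le \mathrm{cost}(O)+(1+\varepsilon)\,w(O)\qquad\text{for all }O\subseteq F.$$
*Its running time can be made*

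1. *$2^{O(n^\delta)}|I|^{O(1)}$, for any fixed $\delta>0$;*
2. *$|I|^{O(1)}$, if the number of distinct weights is bounded by a constant;*
3. *$|I|^{2^{O(\sqrt{\log n})}}$, if the underlying graph is apex.*

The results on vertex cover follow from the reduction above.

## 3 Local search algorithm

We write $\oplus$ for symmetric difference. The excluded minor enters only through the following exchange property, proved in Section 4.

**Lemma 1.** *For every $H$ and $\sigma\in(0,1]$ there is an $r$ with the following property. Let $B,O$ be feasible in an $H$-minor-free network, with $w(B\oplus O)>0$. Then there are sets $M_1,\dots,M_q\subseteq B\oplus O$, where $q\le 4n$, such that*

- *(a) $w(M_i)\le r\max_{v\in B\oplus O}w_v$ for every $i$;*
- *(b) $\sum_i\big(\mathrm{cost}(B\oplus M_i)-\mathrm{cost}(B)\big)\le \mathrm{cost}(O)-\mathrm{cost}(B)$;*
- *(c) $\sum_{v\in B\oplus O}w_v\,|n_v-1|\le\sigma\, w(B\oplus O)$, where $n_v$ is the number of sets $M_i$ containing $v$.*

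*For apex networks, $r=O(\sigma^{-6})$.*

Assume $\varepsilon\le1$. The algorithm is given disjoint *scales* $F_1,\dots,F_L$ of facilities of positive weight. Let $U_j=F_j\cup\dots\cup F_L$. We require that every weight in $U_j$ be at most $\Gamma$ times every weight in $F_j$. Facilities outside $U_1$ never change status. Put $\sigma_j=\varepsilon/16^{j-1}$, and take $r$ from Lemma 1 with $\sigma=\sigma_{L+1}$. For prices $p$ on $F$, let
$$\Phi_p(S)=\mathrm{cost}(S)+p(S).$$

The procedure SEARCH$(j,A,p)$ improves the set $A$ by changing only facilities in $U_j$. If $j=L+1$, or if $A\cup U_j$ is infeasible, it returns $A$. Otherwise it makes moving away from $A$ slightly more expensive, by setting
$$p'_v=p_v-\tfrac12\sigma_jw_v\quad(v\in A),\qquad p'_v=p_v+\tfrac12\sigma_jw_v\quad(v\notin A).$$

It then performs $T$ iterations, starting from $B_0=A\cup U_j$. In iteration $t$ it tries every guess $X\subseteq F_j$ with $|X|\le r\Gamma$, and calls SEARCH$(j+1,B_{t-1}\oplus X,p')$. Among the results and $B_{t-1}$ itself, the set with least $\Phi_{p'}$ becomes $B_t$. Finally, the procedure returns the set among $B_0,\dots,B_T$ with least $\Phi_p$. Pseudo-code appears in Appendix A.

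The outermost call uses $p=w$. Since $\sum_j\sigma_j/2\le1$, every price stays in $[0,2w_v]$. Let $C$ be $2w(F)$ plus the sum over all arcs of capacity times cost. We take $T=\lceil 8n\ln (C/\sigma)\rceil$.

**Lemma 2.** *The set $B$ returned by* SEARCH$(j,A,p)$ *satisfies $B\oplus A\subseteq U_j$. For every $O$ with $O\oplus A\subseteq U_j$,*
$$\Phi_p(B)\le\Phi_p(O)+\sigma_j\,w(O\oplus A).\tag{1}$$

*Proof.* The inclusion is clear. We prove (1) by downward induction on $j$. For $j=L+1$ we have $O=A$. For $j\le L$ we may assume that $O$ is feasible. Then so is $A\cup U_j$, and hence so is every $B_t$.

Let $\tau=\sigma_j/2$. For every $S$,
$$\Phi_{p'}(S)=\Phi_p(S)+\tau\, w(S\oplus A)-\tau\, w(A).$$
Suppose $B_t$ violates (1). Write $G_t=\Phi_{p'}(B_t)-\Phi_{p'}(O)$ and $D=w(B_t\oplus O)$. Then $B_t\ne O$, so $D\ge1$, and
$$G_t>\tau\,w(O\oplus A)+\tau\,w(B_t\oplus A)\ge\tau D\ge\sigma.\tag{2}$$

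Apply Lemma 1 to $B_t$ and $O$. By (b), (c) and $0\le p'_v\le2w_v$,
$$\sum_i\big(\Phi_{p'}(B_t\oplus M_i)-\Phi_{p'}(B_t)\big)\le -G_t+2\sigma D,\qquad \sum_i w(M_i)\le2D.$$
By (a), the set $X_i=M_i\cap F_j$ has at most $r\Gamma$ elements, so it is a guess in the next iteration. Let $Y_i$ be the result of that guess. Since $M_i\setminus X_i\subseteq U_{j+1}$, induction gives
$$\Phi_{p'}(Y_i)\le\Phi_{p'}(B_t\oplus M_i)+\sigma_{j+1}w(M_i).$$
Now $2\sigma+2\sigma_{j+1}\le\tau/2$. Summing over $i$ and using (2),
$$\sum_i\big(\Phi_{p'}(Y_i)-\Phi_{p'}(B_t)\big)\le-G_t+\tau D/2\le -G_t/2.$$
There are at most $4n$ terms, so $G_{t+1}\le(1-\frac1{8n})G_t$.

If all of $B_0,\dots,B_T$ violated (1), we would get $G_T\le Ce^{-T/(8n)}\le\sigma$, contradicting (2). So one of them satisfies (1), and then so does the set returned. □

The outermost call performs at most $\big(O(T)\,(n+1)^{r\Gamma}\big)^L$ minimum cost flow computations. It remains to choose the scales.

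For part 2 of Theorem 1, make each positive weight a scale, in decreasing order, so that $\Gamma=1$. Let $A$ be the set of facilities of weight 0. Lemma 2 for SEARCH$(1,A,w)$, applied to $O\cup A$, gives the guarantee.

For parts 1 and 3, try every value $w^*$ for the largest weight in $O$, including 0, and keep the best result. Facilities heavier than $w^*$ stay closed. Let $A$ consist of those of weight at most $\varepsilon w^*/n$, so that $w(A)\le\varepsilon w(O)$. The other facilities fall into $L$ scales with $\Gamma=(n/\varepsilon)^{1/L}$. Lemma 2 applied to $O\cup A$ gives the guarantee with $2\varepsilon$ in place of $\varepsilon$.

Taking $L=\lceil2/\delta\rceil$ makes $r$ a constant and gives part 1. For apex networks take $L=\lceil\sqrt{\log (n+1)}\rceil$. Then $r$ and $\Gamma$ are both $2^{O(\sqrt{\log n})}$, which gives part 3. This proves Theorem 1, given Lemma 1.

## 4 Splitting flows

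Everything in this section belongs to the analysis; the algorithm computes none of it.

A *flow* on a graph is a nonnegative rational function $g$ on a multiset of arcs that run along edges of the graph. Let $\partial g(v)$ be the outflow minus the inflow at $v$. A vertex is a *source* if $\partial g(v)>0$, a *sink* if $\partial g(v)<0$, and a *terminal* in either case. Given vertex weights, $w(g)$ denotes the total weight of the terminals of $g$.

A *subflow* of $g$ is a flow $g'\le g$ with $\partial g'(v)$ between $0$ and $\partial g(v)$ for every $v$. A *splitting* writes $g$ as a sum of subflows, called its *parts*.

**Theorem 2.** *For every $H$ and $\varepsilon\in(0,1]$ there is an $r$ such that every flow $g$ on an $H$-minor-free graph with vertex weights in $[0,1]$ has a splitting $g=\sum_ig_i$ with*
$$w(g_i)\le r\ \text{ for all } i,\qquad \sum_iw(g_i)\le(1+\varepsilon)\,w(g).$$
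*For apex graphs, $r=O(\varepsilon^{-6})$.*

*Proof of Lemma 1.* Let $f_B,f_O$ be optimal flows for $B$ and $O$. Let $g=f_O-f_B$, reversing the arcs on which this is negative. Then $\partial g(v)$ is the load of $v$ under $f_B$ minus its load under $f_O$.

Scale the weights on $B\oplus O$ to have maximum 1, and give all other vertices weight 0. Apply Theorem 2 with $\varepsilon=\sigma$ and $r\ge2$. While two parts have weight below 1, add them together. At most $2n+1$ parts remain.

Let $M_i$ consist of the terminals of $g_i$ in $O\setminus B$, and of the vertices of $B\setminus O$ that are terminals of $g_i$ and of no other part. Push $g_i$ on top of $f_B$. Every arc value and every load of the result lies between its values under $f_B$ and $f_O$. The vertices of $M_i\cap B$ get load 0, and the only vertices outside $B$ that get positive load are in $M_i$. So the result is a flow for $B\oplus M_i$. Costs are linear, so (b) follows.

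Each non-terminal $v\in B\oplus O$ has load 0 in both flows. For it we add the set $\{v\}$, which preserves (b). A terminal $v\in B\oplus O$ that occurs in $t_v$ parts has $|n_v-1|\le t_v-1$. This gives (c), and (a) is immediate. □

We now prove Theorem 2. Write $W=w(g)$. It suffices to obtain total weight $(1+O(\varepsilon))W$ for small $\varepsilon$. The case $W=0$ is trivial. Otherwise, by raising zero weights slightly, we may assume that all terminals of $g$ have positive weight.

### 4.1 Models and routes

A flow $\gamma$ on another graph is a *model* of $g$ if there is a map $\pi$ from its vertices to those of $g$ such that:

- $\pi$ maps sources to sources and sinks to sinks;
- every arc $a=(x,y)$ of $\gamma$ stands for a flow $g_a$ carrying $\gamma(a)$ units from $\pi(x)$ to $\pi(y)$;
- $g-\sum_ag_a$ is a nonnegative circulation.

Vertices inherit their weights through $\pi$. A splitting $\gamma=\sum_i\gamma_i$ gives a splitting of $g$ into the parts $\sum_a\frac{\gamma_i(a)}{\gamma(a)}g_a$ and a circulation, and no part gains weight. So it suffices to split a model whose weight is $(1+O(\varepsilon))W$. A model of a model is again a model.

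A *route* is a subflow with exactly two terminals. Its *toll* is the weight of its lighter end, with ties broken arbitrarily. We use two operations.

- To *detach* a route, replace it by a single arc between its heavier end and a new copy of its lighter end. This gives a model, and adds at most the toll to the weight.
- Suppose a flow is drawn in a surface. Scale it to be integral, and draw each unit on each arc as a separate curve. At a non-terminal vertex, some entering curve is next to a leaving curve in the cyclic order. Join them and pull them away from the vertex. Repeating this removes the vertex without creating crossings. We call this *uncrossing*. Closed curves are circulations and are dropped.

We also use a standard fact about a rooted tree decomposition $(V_t)$ with nonempty bags of size at most $b$. Call a set $R$ of nodes *closed* if it contains the root and is closed under lowest common ancestors. Any $k$ nodes lie in a closed set of size at most $2k+1$. For closed $R$, let $X=\bigcup_{t\in R}V_t$. For $t\in R$, let $X_t$ be the union of $V_t$ and the bag of its nearest proper ancestor in $R$, if any. A component of the tree minus $R$ has one neighbor above it and at most one below it. Hence:

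> (∗) The sets $X_t$ have size at most $2b$ and form a tree decomposition of the subgraph induced by $X$. Every component of the graph minus $X$ has all its neighbors in a single $X_t$.

**Lemma 3.** *A flow with $N$ terminals on a graph of treewidth less than $b$ splits into $O(b^2N)$ routes and a circulation.*

*Proof.* Choose a closed $R$ of size at most $2N+1$ such that $X$ contains all terminals. Decompose the flow into paths and cycles, and cut the paths at every vertex of $X$. By (∗), the ends of each segment lie in a common $X_t$. Replace all segments from $x$ to $y$ by one arc. The resulting model has $O(b^2N)$ arcs, so it decomposes into $O(b^2N)$ paths and cycles. Each path gives a route. □

**Lemma 4.** *Suppose that, for every $N$, every subflow of $g$ with $N$ terminals splits into at most $cN$ routes and a circulation. Then $g$ splits into a circulation and routes of total toll at most $4c\,w(g)$.*

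*Proof.* Order the terminals so that $w_1\ge w_2\ge\cdots$. Let $2^m$ be the least power of two that is at least their number. In round $m$, split $g$ into at most $c2^m$ routes. In round $i=m-1,\dots,1$, add up the current routes with both ends among the first $2^i$ terminals, and split the sum into at most $c2^i$ routes.

A route of round $i$ that survives has an end of index greater than $2^{i-1}$. So the total toll is at most $c\sum_{i\ge1}2^iw_{2^{i-1}}\le4c\,w(g)$. □

### 4.2 Apex graphs

Let $z$ be a vertex whose deletion leaves a planar graph. Move each terminal to a pendant copy of itself, so that $z$ is not a terminal. Temporarily give each arc at $z$ its own copy of $z$, of weight 0. The flow is now planar. Uncross it at all non-terminals, and combine curves with the same ends into one route.

The routes form a simple planar graph. Its edges can be oriented with out-degree at most 3, so the total toll is at most $3W$.

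Consider a terminal $v$ of positive weight whose routes have total toll $\theta_v$. Replace it by at most $1+\varepsilon\theta_v/w_v$ copies, each taking consecutive routes of total toll at most $2w_v/\varepsilon$. This preserves planarity and adds at most $6\varepsilon W$ to the weight.

For $0<t<1$, every vertex-weighted planar graph has a vertex set of weight $O\big(\sqrt{\sum_vw_v^2/t}\big)$ whose deletion leaves components with at most a $t$ fraction of the weight [1]. Since $w_v\le1$, a set of weight $O(\varepsilon^2W)$ leaves components of weight at most $\varepsilon^{-4}$. Detach all routes incident with this set, at total toll $O(\varepsilon W)$. Including its new pendant vertices, every component now has weight at most some $\omega=O(\varepsilon^{-5})$.

It remains to restore conservation at $z$. Each component delivers a net amount to the copies of $z$, and these amounts sum to 0. A component with amount 0 is a part. Lay the components with positive amounts side by side along an interval, with lengths equal to their amounts. Lay those with negative amounts along the same interval in the same way.

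Scan the cells of the common subdivision from left to right. Close a segment as soon as the components it meets weigh at least $\omega/\varepsilon$. Each segment, including the last, defines a part, which takes the fraction of each component lying in that segment. This part is balanced at $z$ and weighs at most $\omega/\varepsilon+2\omega=O(\varepsilon^{-6})$. Closing a segment duplicates at most two components, so the total weight grows by a factor of at most $1/(1-2\varepsilon)$. This proves Theorem 2 for apex graphs.

### 4.3 Bounded treewidth

Here many vertices play the role of $z$. We first treat a fractional version of the problem of balancing them.

We are given a set of *hubs* with a tree decomposition whose bags have size at most $d$. A *cluster* $i$ has a weight $n_i>0$ and a nonempty set $Y_i$ of hubs contained in one bag. It delivers an amount $b_{ix}$, of arbitrary sign, to each $x\in Y_i$. A *wire* $(x,y)$ joins two hubs in a common bag and carries an amount $b_{xy}>0$ from $x$ to $y$.

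A *portion* is a nonnegative vector $u$ with a coordinate $u_{ix}$ for each cluster $i$ and $x\in Y_i$, and a coordinate $u_{xy}$ for each wire. Its *surplus* at $x$ is
$$\sum_iu_{ix}b_{ix}+\sum_yu_{yx}b_{yx}-\sum_yu_{xy}b_{xy}.$$
It is *balanced* if all its surpluses vanish. Its *mass* and *spread* are
$$|u|=\sum_in_i\sum_{x\in Y_i}u_{ix},\qquad \mathrm{spr}(u)=\sum_in_i\Big(\max_{x\in Y_i}u_{ix}-\min_{x\in Y_i}u_{ix}\Big).$$
The spread is a seminorm, and $\mathrm{spr}(u)\le|u|$.

**Lemma 5.** *For every $d$ and $\varepsilon\in(0,1]$ there is a $\kappa$ with the following property. If the all-ones portion $\mathbf 1$ is balanced, it is a sum of balanced portions, each nonzero on at most $\kappa$ clusters, with total spread at most $\varepsilon\sum_in_i$. The number of portions is at most the number of coordinates.*

*Proof.* Let $\eta=\varepsilon/(7d^2)$ and $M=|\mathbf 1|\le d\sum_in_i$. We eliminate the hubs in order of decreasing depth of their highest bag. When $x$ is eliminated, all remaining hubs that share a bag with $x$ lie in its highest bag.

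Throughout, $\mathbf 1$ is written as a sum of portions of two kinds.

- A *link* uses only wires. It is either balanced, or has nonzero surplus at exactly two remaining hubs, which share a bag.
- A *fragment* has positive mass. It is the sum of a balanced *core* and of *bundles*, located at distinct remaining hubs of one bag. A bundle has positive mass, and has zero surplus away from its location.

Initially each wire is a link, and each cluster is a fragment with one bundle per coordinate.

*Eliminating a hub $x$.* First move every bundle at $x$ with zero surplus into its core. The positive and negative surpluses at $x$ cancel in total. So we can cut the links and fragments involved into scalar multiples, and pair these so that each pair cancels at $x$. Add up each pair, as follows.

- Two links give a link.
- A link paired with a fragment is added to the bundle at $x$, which thereby moves to the other end of the link.
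- Two fragments *merge*, and their two bundles at $x$ enter the core.

Bundles of one fragment at the same hub are united.

After each merge we *trim* the new fragment. Let $m$ be its mass. It has at most $d$ bundles, so for some $j\in\{0,\dots,d\}$ no bundle has mass in $(\eta^{j+1}m,\eta^jm]$. Each bundle of mass at most $\eta^{j+1}m$ becomes a fragment on its own. The mass removed is recorded as the *debt* of what is left. Debts are scaled with their fragments. The debt of a fragment is cancelled as soon as one of its bundles enters the core.

The choice of $j$ establishes the following invariants, and the other steps preserve them:

1. Every bundle has at least an $\eta^d$ fraction of the mass of its fragment.
2. The debt of a fragment is at most $d\eta$ times the mass of each of its bundles, and at most $2d\eta$ times its own mass.

Mass never leaves a core. By the second invariant, the cancelled debts total at most $d\eta M$, and the final debts at most $2d\eta M$. So the mass trimmed is at most $3d\eta M$. The total spread starts at 0 and increases only through trimming, by at most twice the mass removed. At the end all portions are balanced, and their total spread is at most $6d\eta M$.

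*Most mass lies in few clusters.* Let $m_i$ be the contribution of cluster $i$ to $|u|$, and define
$$\mathrm{Ent}(u)=\sum_im_i\log_2(|u|/m_i).$$
This function is homogeneous and concave, so cutting and trimming do not increase its sum over all fragments. Adding a link does not change it. A merge of total mass $m$ increases it by at most $m$, and moves mass at least $\eta^dm$ into a core, by the first invariant. The sum starts at 0, so it ends at most $\eta^{-d}M$.

Let $\kappa_0=2^{\eta^{-d-1}}$. Call cluster $i$ *rare* in a final fragment $u$ if $m_i<|u|/\kappa_0$. Over all final fragments, rare clusters contribute mass at most $\eta M$.

*Bounding the supports.* Fix a final fragment $u$. Let $v_0$ be its restriction to the coordinates of the clusters that are not rare. There are at most $\kappa_0$ of these, and the union $Y$ of their sets $Y_i$ has at most $d\kappa_0$ hubs.

The portion $u-v_0$ has zero surplus outside $Y$. View each cluster coordinate as an arc between its hub and a private vertex. Flow decomposition then writes $u-v_0$ as a sum of portions $v_1,v_2,\dots$, each with zero surplus outside $Y$ and nonzero on at most two clusters. Coordinates with $b_{ix}=0$ are taken singly.

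The cone of vectors $\alpha\ge0$ for which $\sum_{k\ge0}\alpha_kv_k$ is balanced is defined by $|Y|$ equations. So its extreme rays have at most $|Y|+1$ nonzero entries. Writing the all-ones vector as a sum of extreme rays splits $u$ into balanced portions, each nonzero on at most $\kappa=\kappa_0+2(d\kappa_0+1)$ clusters. Their total spread is at most
$$\sum_k\mathrm{spr}(v_k)\le\mathrm{spr}(u)+|u-v_0|.$$
Summed over all fragments, this is at most $7d\eta M\le\varepsilon\sum_in_i$.

Finally, let $u^1,u^2,\dots$ be all the portions obtained, including the balanced links. Minimize $\sum_l\alpha_l\,\mathrm{spr}(u^l)$ subject to $\sum_l\alpha_lu^l=\mathbf 1$ and $\alpha\ge0$. A basic optimal solution has at most as many nonzero entries as there are coordinates. □

**Lemma 6.** *The conclusion of Theorem 2 holds for graphs of treewidth less than $b$, with $r$ depending only on $b$ and $\varepsilon$.*

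*Proof.* A subflow $g'$ *exhausts* a terminal $v$ if $\partial g'(v)=\partial g(v)$. We show that if $W>r$, there is a subflow $g'$ with $0<w(g')\le r$ that exhausts terminals of weight at least $(1-O(\varepsilon))w(g')$. This suffices: subtract $g'$ and repeat until the weight is at most $r$. Each terminal is exhausted only once.

By Lemmas 3 and 4, we can split $g$ into a circulation and routes of total toll at most $cW$, where $c=O(b^2)$. Let $d=2b$, take $\kappa$ from Lemma 5, and set
$$K=\lceil c/\varepsilon\rceil,\qquad\beta=\kappa(d+1)(d+2),\qquad\rho=40d^2\beta/\varepsilon,\qquad r=\rho^{K+1}.$$

*Pieces.* Place the weight of each terminal on its highest bag. For each $j\le K+1$, repeatedly select a lowest node whose remaining subtree weighs at least $\rho^j$, and remove that subtree. At most $W/\rho^j$ nodes are selected. Let $R_j$ be the smallest closed set containing the nodes selected for $j,\dots,K+1$. The sets $R_j$ are nested, and $|R_j|\le5W/\rho^j$.

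Let $Z_j$ be the union of the bags of $R_j$. A *$j$-piece* is a single terminal in $Z_j$, or the nonempty set of terminals in one component of the graph minus $Z_j$. It weighs at most $\rho^j$, and it lies in a $(j+1)$-piece when $j\le K$.

For a given $j$, call a route *short* if its ends lie in one $j$-piece, *long* if they lie in different $(j+1)$-pieces, and *medium* otherwise. A route is medium for at most one $j$. Fix $j\le K$ for which the medium routes have total toll at most $\varepsilon W$. From now on, "piece" means $j$-piece.

Offer each medium route to its heavier end. A terminal accepts all its offers if their total toll is at most its own weight, and rejects them all otherwise. Call a terminal *spoiled* if it rejects, or if it is the lighter end of a medium route. Spoiled terminals weigh at most $2\varepsilon W$ in total.

For a piece $P$, let $m_P$ be its weight plus the tolls of the routes its terminals accept. Let $e_P$ be $m_P$ minus the weight of its unspoiled terminals. Then
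$$m_P\le2\rho^j,\qquad W\le\sum_Pm_P\le2W,\qquad\sum_Pe_P\le3\varepsilon W.$$

*Clusters and wires.* The hubs are the vertices of $Z_{j+1}$, with the bags $X_t$, $t\in R_{j+1}$, from (∗). By (∗), each piece can be assigned to a node $t$ such that every path from the piece to the hubs first meets them in $X_t$. The pieces assigned to $t$, if any, form a cluster $i$. It has $Y_i=X_t$, and $n_i$ and $e_i$ are the sums of $m_P$ and $e_P$ over its pieces.

Decompose the long routes into paths, dropping cycles. Every such path meets a hub. Cut it at all its hubs. The segments from hub $x$ to hub $y$ together form the wire $(x,y)$. The first and last segments, which may be trivial, belong to the pieces of the source and of the sink.

Let $g_{Px}$ be the sum of the segments of piece $P$ whose hub is $x$. Let $b_{Px}$ be the amount on the first segments among them minus the amount on the last segments. For one $x\in Y_i$, also add to $g_{Px}$ the short and accepted routes of $P$. Put $b_{ix}=\sum_Pb_{Px}$, summing over the pieces of cluster $i$. Then $\mathbf 1$ is balanced.

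If we scale the flows $g_{Px}$ and the wires by factors in $[0,1]$ so that all hubs stay balanced, their sum is a subflow of $g$. Indeed, the contributions at the cut points cancel, and every contribution at an end of a route has the sign of that terminal.

*Choosing a portion.* Lemma 5 gives at most $2d^2|R_{j+1}|\le10d^2W/\rho^{j+1}$ portions. For each of them define
$$a(u)=\sum_in_i\max_xu_{ix},\qquad\ell(u)=\mathrm{spr}(u)+\sum_ie_i\min_xu_{ix}.$$
The values $a(u)$ sum to at least $W$, and the values $\ell(u)$ to at most $5\varepsilon W$.

Let $\Lambda=2\rho^j\beta/\varepsilon$. By the choice of $\rho$, the portions with $a(u)<\Lambda$ contribute at most $W/2$ to the first sum. So some portion has $a(u)\ge\Lambda$ and $\ell(u)\le10\varepsilon\,a(u)$. Scale it down so that $a(u)=\Lambda$.

*Rounding.* Consider a cluster $i$ on which $u$ is nonzero. The sorted values $u_{ix}$ cut $[0,1]$ into $|Y_i|+1\le d+1$ intervals, of lengths $\theta_k\ge0$. For each piece $P$ of the cluster, let $v_P=(m_P,e_P,(b_{Px})_{x\in Y_i})$. The system
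$$z\ge0,\qquad\sum_kz_{Pk}=1\ \text{ for all }P,\qquad\sum_Pz_{Pk}v_P=\theta_k\sum_Pv_P\ \text{ for all }k$$
has the solution $z_{Pk}=\theta_k$. In a basic solution, all but at most $(d+1)(d+2)$ pieces are assigned wholly to one interval.

Scale $g_{Px}$ by the sum of $z_{Pk}$ over the intervals below $u_{ix}$. Cluster $i$ then delivers exactly $u_{ix}b_{ix}$ to $x$. Scale each wire by its coordinate in $u$. The sum of all these flows is a subflow $g'$.

Over all clusters there are at most $\beta$ fractional pieces, and their values $m_P$ total at most $\varepsilon\Lambda$. A piece assigned wholly to the last interval contributes nothing to $g'$. Hence
$$w(g')\le a(u)+\varepsilon\Lambda=(1+\varepsilon)\Lambda\le r.$$
A piece assigned wholly to the first interval is used in full, so its unspoiled terminals are exhausted. The exhausted weight is therefore at least
$$\sum_i(n_i-e_i)\min_xu_{ix}-\varepsilon\Lambda=a(u)-\ell(u)-\varepsilon\Lambda\ge(1-11\varepsilon)\Lambda.\qquad\square$$

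### 4.4 Minor-free graphs

We use the Robertson–Seymour structure theorem in the form proved by Diestel et al. [9, Theorem 4]. For every $H$ there is an $h\ge3$ such that every $H$-minor-free graph has a rooted tree decomposition $(V_t)$ with the properties below. For a child $c$ of $t$, write $B_c=V_c\cap V_t$. The *torso* of $t$ is the graph induced on $V_t$, with its intersection with each neighboring bag made a clique.

- After deleting a set $A_t$ of at most $h$ vertices, the torso is the union of a graph $G_t$, embedded in a surface of Euler genus at most $h$, and at most $h$ disjoint *vortices*.
- Each vortex meets $G_t$ in vertices $y_1,\dots,y_m$ that lie in this order on the boundary of a disc. The interiors of the discs are disjoint from each other and from $G_t$. The vortex has a path decomposition with $m$ bags of size at most $h$, the $k$-th containing $y_k$.
- For each child $c$, the set $K_c=B_c\setminus A_t$ lies in a vortex bag, or else in a vertex, an edge or a facial triangle of $G_t$.

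Call the distinct nonempty sets $K_c$ of the latter kind *sites*. A vortex with $m\le3$ can be absorbed into $A_t$ by enlarging $h$. After this we can draw each site $K$ as a new vertex adjacent to the members of $K$, outside the discs and without crossings.

We also use that a graph of Euler genus $O(h)$ and radius $a$ has treewidth $O(ha)$ [10].

**Lemma 7.** *For every $H$ and $\varepsilon$ there is a $b$ such that every flow $g$ on an $H$-minor-free graph has a model of treewidth less than $b$ and weight at most $(1+\varepsilon)w(g)$.*

*Proof.* The *home* of a vertex is the highest node whose bag contains it. Below the home of each terminal $v$, add a new leaf with bag $\{v\}$. Scale $g$ to be integral and decompose it into unit paths, dropping cycles.

*A first model.* For each non-root node $c$ and each $x\in B_c$, create two *ports* $(c,x)^\uparrow$ and $(c,x)^\downarrow$. For each original node $t$, create a vertex $(t,x)$ for every $x$ in $A_t$ or in a vortex. Also create $(t,K,x)^\uparrow$ and $(t,K,x)^\downarrow$ for each site $K$ and $x\in K$. All of these are copies of $x$.

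Consider one of the paths, $P$, and let $t$ be the highest home of a vertex of $P$. For every node $c$ from the leaf of its source up to, but excluding, $t$, the path meets $B_c$. Let $x_c$ be its first vertex in $B_c$. These vertices occur in order along $P$, possibly with repetitions. Join consecutive ports $(c,x_c)^\uparrow$ by arcs standing for the subpaths between them. Treat the sink end symmetrically, with last vertices and $\downarrow$ ports.

What remains of $P$ runs from its first to its last vertex in $V_t$. It starts at a port of a child $c$ and ends at a port of a child $c'$, and its vertices in $V_t$ form a path in the torso. If this path contains some $z\in A_t$, represent it by two arcs through $(t,z)$.

Otherwise, extend the torso path back to the site $K_c$ and on to the site $K_{c'}$, whenever these are sites. Both its ends are now sites or vortex vertices. Take all such paths for $t$ together, and uncross them at every vertex of $G_t$ outside the vortices. This leaves arcs inside vortices, and non-crossing curves whose ends are sites or vortex vertices.

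Each of these arcs and curves becomes an arc of the model. A vortex vertex $x$ is represented by $(t,x)$. A curve that leaves site $K$ through $x$ starts at $(t,K,x)^\uparrow$, and one that enters $K$ through $x$ ends at $(t,K,x)^\downarrow$. For each torso path, connect its two ports to the vertices representing its two ends, by arcs that stand for trivial walks.

The result is a model $\gamma$ with one terminal for each terminal of $g$.

*Deep arcs.* Let $Q_t$ be the simple graph formed by the curves at $t$, on the sites and the vertices $y_k$. In each disc, add the edges $y_ky_{k+1}$ and a center adjacent to all $y_k$. Add a root adjacent to the centers, and to one vertex of each component that has no center. The resulting connected graph has Euler genus $O(h)$.

Call an edge *deep* if it joins vertices at distances $k\ge3$ and $k+1$ from the root. Both its ends are sites. For an integer parameter $a$, give it the label $k\bmod a$. The arcs of $\gamma$ coming from a deep edge are also called deep, and inherit its label.

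We claim that deleting the arcs with any one label leaves treewidth bounded in terms of $a$ and $h$. After the corresponding deletion, each component of $Q_t$ spans at most $a+3$ consecutive distances. Contracting all vertices at smaller distances into the root shows that it has treewidth $O(ha)$.

In such a tree decomposition, replace each site by its at most six model vertices, and each $y_k$ by the copies of the vertices in its vortex bag. This is valid because the edges $y_ky_{k+1}$ are present. Add the ports of $t$ and the copies of $A_t$ to every bag. For each child $c$, the neighbors of its ports among these vertices lie in one bag. Attach a copy of that bag enlarged by the ports of $c$, and join it to the decomposition built for $c$. This proves the claim. The case $a=1$ shows that deleting all deep arcs leaves treewidth bounded in terms of $h$ alone.

*Few routes.* Arcs into $\uparrow$ vertices come only from $\uparrow$ ports lower in the tree, and symmetrically for arcs out of $\downarrow$ vertices. A deep arc goes from an $\uparrow$ vertex to a $\downarrow$ vertex. So no cycle contains a deep arc. If a path between terminals contains a deep arc at $t$, then $t$ is the lowest common ancestor of their leaves. Moreover, the arc joins the sites of the two children of $t$ above those leaves. In particular, all deep arcs of a route have the same label.

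Consider a subflow of $\gamma$ with $N$ terminals. Let $s_t$ be the number of children of $t$ whose subtrees contain one of these terminals. By Euler's formula the subflow uses $O_h(s_t)$ deep edges of $Q_t$, and it uses none if $s_t\le1$. Since $\sum_{t:s_t\ge2}s_t\le2N$, it uses $O_h(N)$ classes of parallel deep arcs.

Removing these arcs leaves a flow with $O_h(N)$ terminals on a graph of treewidth $O_h(1)$. By Lemma 3 it splits into $O_h(N)$ routes and a circulation. Replace each of these routes, and each class of deep arcs, by one arc. This gives a model of the subflow with $O_h(N)$ arcs. Its path decomposition splits the subflow into $O_h(N)$ routes and a circulation.

By Lemma 4, $\gamma$ splits into a circulation and routes of total toll at most $c_h\,w(g)$, where $c_h$ does not depend on $a$. Take $a=\lceil c_h/\varepsilon\rceil$. For some label, the routes that use it have total toll at most $\varepsilon w(g)$. Detach them. The new model uses no arc with that label, and the only vertices added are pendant. So it has bounded treewidth. □

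Applying Lemma 6 to this model completes the proof of Theorem 2, and hence of Theorem 1.

## 5 Generalization

The algorithm of Section 3 does not look at the network. It needs only Lemma 1 and a non-increasing cost function that can be evaluated. It therefore extends to weights the problems that satisfy the locality condition of [5, 18].

Let $\mathcal F$ be a family of subsets of $n$ items that is closed under taking supersets. Say that $\mathcal F$ has *planar exchange graphs* if, for all $B,O\in\mathcal F$, there is a planar bipartite graph between $B\setminus O$ and $O\setminus B$ such that
$$(B\setminus X)\cup N(X)\in\mathcal F\qquad\text{for every }X\subseteq B\setminus O.$$
Here $N(X)$ is the set of neighbors of $X$. The hitting sets of a family of pseudo-disks are an example [18].

Let $\mathrm{cost}$ be $0$ on $\mathcal F$ and $\infty$ elsewhere. Send one unit of flow along every edge of the exchange graph, from $B\setminus O$ to $O\setminus B$. Split this flow by Theorem 2, and define the sets $M_i$ as in the proof of Lemma 1. If a vertex of $B\setminus O$ is a terminal of $g_i$ only, then all its neighbors are terminals of $g_i$. So $B\oplus M_i\in\mathcal F$, and the conclusion of Lemma 1 holds with $r=O(\sigma^{-6})$. Section 3 now gives the following.

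**Theorem 3.** *Let $\mathcal F$ be nonempty and closed under supersets, with planar exchange graphs and a polynomial-time membership test. For every fixed $\varepsilon>0$ and all nonnegative integer weights, a member of $\mathcal F$ of at most $1+\varepsilon$ times the minimum weight can be found in time $|I|^{2^{O(\sqrt{\log n})}}$. The time is polynomial if the number of distinct weights is bounded.*

## 6 Conclusion

We have given an approximation scheme that handles weights, hard capacities and outliers together in minor-free graphs. Each level of our recursion asks the next for a constant factor more accuracy. This is why the running time for arbitrary weights exceeds quasi-polynomial even in planar graphs. We leave open whether a quasi-polynomial or polynomial scheme exists.

## A Approximation Algorithm for Capacitated Sink Location

```
SEARCH(j, A, p)

if j = L+1 or A ∪ U_j is infeasible
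    return A
for v in F                                   [charge for leaving A]
    if v in A:  p'_v ← p_v − σ_j w_v / 2
    else:       p'_v ← p_v + σ_j w_v / 2
B_0 ← A ∪ U_j
for t = 1, ..., T
    B_t ← B_{t−1}
    for all X ⊆ F_j with |X| ≤ rΓ            [guess the expensive part]
        Y ← SEARCH(j+1, B_{t−1} ⊕ X, p')     [search for the cheap part]
        if Φ_p'(Y) < Φ_p'(B_t)
            B_t ← Y
return the set among B_0, ..., B_T with least Φ_p
```
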